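\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Ac}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}

\title{Minimax Sample Complexity of Decentralized Learning\\ in Weakly Acyclic Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a weakly acyclic stochastic game, agents who see only the state, their own actions and their own rewards can learn an exact Markov perfect equilibrium. The known finite-sample guarantee, due to Gao, Ma, Ba\c{s}ar and Birge, is exponential in the number of states and in the length of best reply paths. We give an algorithm with the same observations that settles on a deterministic equilibrium after $\widetilde O(S^2J(D+h)h^2/\zeta^2)$ steps of a single trajectory. Here $S$ and $J$ count states and joint actions, $D$ is the diameter, $h$ is the effective horizon, and $\zeta$ is the separation between optimal Q-values. The bound has no burn-in term and does not involve best reply paths or mixing times. For three or more agents and small $\zeta$, we prove a lower bound that matches it in all five parameters up to logarithmic factors. The lower bound holds even for a central learner who knows every reward function.
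\end{abstract}

\section{Introduction.}

Stochastic games \cite{shapley} describe several decision makers who steer a common state while pursuing their own objectives. Learning in such a game is \emph{fully decentralized} when no agent observes the actions or rewards of another, and there is no coordinator, message channel or shared randomness. Arslan and Y\"uksel \cite{ay} showed that a phased form of Q-learning approaches a deterministic Markov perfect equilibrium under these restrictions, provided that the game is weakly acyclic.

Gao, Ma, Ba\c{s}ar and Birge \cite{gao,gaoacc} made that result quantitative. Consider $N$ agents, $S$ states, a largest action set of size $A$, and effective horizon $h$. Suppose that each state can be reached from each other in $H$ steps with probability $\kappa$, and that $L$ best replies suffice to reach an equilibrium. For a small failure probability $\delta$, Theorem~1 and Corollary~1 of \cite{gao} prescribe at least on the order of
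\begin{equation}\label{eq:old}
\frac{L\,A^{2SL}}{\delta}\ \text{ phases, each of length }\
\frac{(A/\rho)^{NH+1}h^5}{\kappa\,\bar\zeta^2}+\frac{(A/\rho)^{2NH+1}}{\kappa^2}.
\end{equation}
Here $\rho<1$ is an experimentation probability and $\bar\zeta$ is the separation between optimal Q-values. The game itself is described by polynomially many numbers in $S$ and $A^N$. This paper determines how much of the cost \eqref{eq:old} is necessary.

\subsection{Contributions.}

Let $J\le A^N$ be the number of joint actions, and let $D\le\lceil H/\kappa\rceil$ bound the diameter.

\begin{itemize}
\item We give a fully decentralized algorithm that reaches an exact deterministic equilibrium within $\widetilde O(S^2J(D+h)h^2/\bar\zeta^2)$ steps and never leaves it (Theorem~\ref{thm:upper}). Compared with \eqref{eq:old}, the parameter $L$ disappears, the dependence on $S$ and $H$ becomes polynomial, and the dependence on $1/\delta$ becomes polylogarithmic. Aperiodicity is not needed. A new algorithm is necessary, since the one in \cite{gao} can take $2^{\Omega(NS)}$ steps (Proposition~\ref{prop:lock}).
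\item We prove a matching lower bound for small separations (Theorem~\ref{thm:lower}). It holds for centralized learners, on games that meet all the assumptions of \cite{gao} and have $L\le N+2$. In this range, decentralization costs only logarithmic factors, and the quadratic dependence on $S$ cannot be avoided.
\item Theorem~\ref{thm:upper} lets each agent know its index. We also give a version in which all agents run one identical program, at the price of a factor $\widetilde O(1/\delta)$ and with $A^N$ in place of $J$ (Theorem~\ref{thm:anon}).
\end{itemize}

These results concern samples. Unlike Q-learning, our algorithm builds a model, uses exhaustive search, and has agents signal to each other deliberately through their play.

\subsection{Related Work.}

\subsubsection{Decentralized Learning in Stochastic Games.}
The closest works are \cite{ay,gao,gaoacc}. Yongacoglu, Arslan and Y\"uksel removed the synchronization of phases \cite{unsync} and treated approximate equilibria of symmetric games \cite{satis}, without polynomial bounds. Kiremitci, Donmez and Sayin \cite{kds} select among deterministic equilibria by sampling joint policies uniformly and exchanging explicit one-bit messages. Yorulmaz, Ayd{\i}n and Ba\c{s}ar \cite{yab} obtain quasi-polynomial guarantees for coarse correlated equilibria. Liu et al.\ \cite{liu} obtain a bound proportional to $S^2J$ for centralized learning of approximate mixed equilibria in episodic games. We know of no earlier polynomial bound, or matching lower bound, for the problem of \cite{gao}.

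\subsubsection{Coordination and Signaling through Play.}
Agents with common information can imitate a central controller by breaking ties in the same way. Xu, Bi and Chang \cite{xbc} use this for cooperative episodic problems. Encoding messages in actions is familiar from uncoupled dynamics \cite{hm,bab} and multi-player bandits \cite{bp}, and Marden, Young and Pao \cite{myp} spread information through payoffs under an interdependence assumption. We borrow these ideas. We assume no interdependence, so some agents may be unable to reach others. Weak acyclicity is what overcomes this.

\subsubsection{Reward-Free Exploration.}
Our first stage adapts the $1/n$ bonuses of M\'enard et al.\ \cite{menard}, and their interpretation as bounds on relative entropy, to one trajectory with finite diameter \cite{joa,tar}. The variance argument follows Azar, Munos and Kappen \cite{azar}. Jin et al.\ \cite{jin} proved an $S^2$ lower bound, using sign perturbations of uniform transitions, for a learner who must handle \emph{all} rewards. We use similar perturbations, but our rewards are fixed and known.

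\subsection{Organization.}
Section~\ref{sec:pre} sets up the model. Section~\ref{sec:alg} gives the algorithm and proves the upper bound. Section~\ref{sec:opt} states the lower bound and the result for anonymous agents, which are proved in Appendices~\ref{app:lower} and~\ref{app:anon}. Section~\ref{sec:con} concludes.

\section{Preliminaries.}\label{sec:pre}

\subsection{Stochastic games.}

The state set $\Sc$ has size $S$. Agent $i\in[N]$ has actions $\Ac^i=[A_i]$ with $A_i\ge2$, a deterministic reward $r^i:\Sc\times\Ac\to[0,1]$, and a discount factor $\gamma^i\le\bar\gamma<1$. Here $\Ac=\prod_i\Ac^i$. We put $J=|\Ac|$, $A=\max_iA_i$ and $h=1/(1-\bar\gamma)$. Note that $N\le\log_2J$. The next state has law $P(\cdot\mid s,a)$. Play follows a single trajectory, along which agent $i$ observes the states, its own actions and its own rewards. No agent knows $P$ or any reward function.

Let $\Pi^i$ be the set of maps $\Sc\to\Ac^i$, and let $\Pi=\prod_i\Pi^i$. The discounted value of $\pi\in\Pi$ for agent $i$ is $V^i_\pi$. The optimal Q-function of agent $i$ against $\pi^{-i}$ is $Q^i_{\pi^{-i}}$. Define the regret
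\[
e^i(\pi)=\max_{\sigma\in\Pi^i}\max_{s\in\Sc}\big[V^i_{(\sigma,\pi^{-i})}(s)-V^i_\pi(s)\big].
\]
Discounted decision problems have deterministic stationary optimal policies, so $\pi^i$ is a \emph{best reply} to $\pi^{-i}$ exactly when $e^i(\pi)=0$. If this holds for all $i$, then $\pi$ is a deterministic (Markov perfect) \emph{equilibrium}. As in \cite{gao}, $\bar\zeta$ denotes the smallest nonzero value of
\[
|Q^i_{\pi^{-i}}(s,a^i)-Q^i_{\pi^{-i}}(s,b^i)|
\]
over all $i,s,a^i,b^i$ and deterministic $\pi^{-i}$. If there is no such value, $\bar\zeta=\infty$.

\subsection{Weakly acyclic games.}

\begin{definition}
A \emph{strict best reply} step changes the policy of one agent from one that is not a best reply to one that is. The game is \emph{weakly acyclic} if such steps lead from every $\pi\in\Pi$ to some deterministic equilibrium. The largest number of steps needed is $L$.
\end{definition}

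For $F\subseteq[N]$, call a partial policy $\pi^F\in\prod_{i\in F}\Pi^i$ \emph{closed} if $e^i(\pi)=0$ for all $i\in F$ and all $\pi\in\Pi$ extending $\pi^F$. Our upper bound uses separation and weak acyclicity only through the next lemma.

\begin{lemma}\label{lem:closed}
(a) For every $i$ and $\pi\in\Pi$, either $e^i(\pi)=0$ or $e^i(\pi)\ge\bar\zeta$.
(b) In a weakly acyclic game, every closed partial policy extends to a deterministic equilibrium.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:closed}]
(a) If $\pi^i$ is not a best reply, it fails to be greedy at some $s$. Then
$V^i_\pi(s)\le Q^i_{\pi^{-i}}(s,\pi^i(s))\le\max_aQ^i_{\pi^{-i}}(s,a)-\bar\zeta$.
(b) Extend $\pi^F$ arbitrarily and follow strict best replies to an equilibrium. By induction along the path, no agent of $F$ ever moves.
\end{proof}

In Algorithm~1 of \cite{gao}, each agent plays a baseline policy, experiments uniformly with probability $\rho^i<1$, and runs Q-learning. It keeps its baseline as long as that policy is nearly greedy. No sharper analysis can make this scheme polynomial.

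\begin{proposition}\label{prop:lock}
For all $N,S\ge2$ there is a weakly acyclic game with $A=h=2$, $\bar\zeta=L=\kappa=1$ and $H=S$, and an initialization of Algorithm~1 of \cite{gao}, with the following property. For every choice of its parameters, the baseline reaches an equilibrium within $T$ steps with probability at most $T2^{-N(S-1)}$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:lock}]
Let $\Sc=[S]$ and $\gamma^i=1/2$. The joint action $(2,\dots,2)$ sends $s$ to $\min\{s+1,S\}$, and every other joint action sends it to $1$. All rewards are $1$, except that $r^1(S,a)=0$ when $a^1=1$. All optimal values equal $2$, and the equilibria are the policies with $\pi^1(S)=2$. This gives the stated parameters.

Start at state $1$ with all baselines equal to $1$ and all Q-values equal to $2$. Neither changes before state $S$ is visited. That visit needs $S-1$ consecutive plays of $(2,\dots,2)$, each of conditional probability at most $2^{-N}$. A union bound finishes the proof.
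\end{proof}

\section{Decentralized learning with polynomially many samples.}\label{sec:alg}

A \emph{control} is a deterministic rule that selects a joint action from the states seen since it was started. States are public, so the agents can execute any control computed from past states. Each plays its own coordinate and knows the whole joint action. Throughout, ``first'' refers to a fixed lexicographic order.

\begin{assumption}\label{as:diam}
There is an integer $D\ge1$ such that, for all $s,s'$, some control started at $s$ hits $s'$ in expected time at most $D$.
\end{assumption}

In \cite{gao} it is assumed that, for all $s,s'$, some sequence of $H$ joint actions leads from $s$ to $s'$ with probability at least $\kappa$. Repeating such sequences gives Assumption~\ref{as:diam} with $D=\lceil H/\kappa\rceil$.

Each agent knows its index and its discount factor. It also knows $\Sc$, $(A_j)_{j\in[N]}$, $D$, $h$, a confidence level $\delta\in(0,1)$, and a number $0<\zeta\le\min\{\bar\zeta,h\}$. For a large absolute constant $c_1$, set
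\begin{gather*}
\iota=\log\frac{2SJDh^2}{\zeta\delta},\qquad \eta=\frac{\zeta}{88N},\qquad W=2D,\qquad
\tau=\Big\lceil h\log\frac h\eta\Big\rceil,\qquad n_0=\Big\lceil\frac{c_1\iota h^2}{\eta^2}\Big\rceil,\\
K=\Big\lceil c_1\iota^2S^2J\Big(1+\frac hW\Big)\frac{h^2}{\eta^2}\Big\rceil,\qquad
\Lambda=4(S+1)\log(2WK+1)+4\log\frac{4SJ}{\delta}.
\end{gather*}
Let $G$ be the set of multiples of $\eta/h^2$ in $[0,1]$. Rounding $r^i$ and $\gamma^i$ down to $G$ gives $\tilde r^i$ and $\tilde\gamma^i$. A superscript $[j]$ on a joint action or policy means that the component of agent $j$ is replaced by action $1$.

\paragraph{Exploration.}
There are $K$ phases of $2W$ steps. Before phase $k$, let $n_k(x)$ count the plays of $x=(s,a)$, and let $\widehat P_k$ be the empirical kernel, taken uniform where $n_k(x)=0$. Put $w_k(x)=\min\{1,\Lambda/n_k(x)\}$, with $\Lambda/0=\infty$. In phase $k$ the agents run the first control that maximizes the $\widehat P_k$-expectation of
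\[
Y_k=\min\Big\{1,\sum_{t<2W}w_k(x_t)\Big\},
\]
where $x_0,x_1,\dots$ are the pairs played in that phase. The result is the public kernel $\widehat P=\widehat P_{K+1}$.

For $\pi\in\Pi$, $g\in[0,1]^{\Sc}$ and $\gamma\in[0,\bar\gamma]$, let $U(\pi,g,\gamma)=\sum_{t\ge0}\gamma^tP_\pi^tg$, where $P_\pi$ is the transition matrix under $\pi$. Define $\widehat U$ in the same way from $\widehat P$.

A \emph{trip} to $s$ repeats \emph{attempts} until the state is $s$. An attempt runs the first control that maximizes the $\widehat P$-probability of hitting $s$ within $W$ steps. It stops on arrival or after $W$ steps. All agents take part in all trips.

\paragraph{Signaling through the state.}
Agent $j$ is \emph{audible} if
\begin{equation}\label{eq:aud}
\big|\widehat U(\pi,g,\gamma)(s)-\widehat U(\pi^{[j]},g,\gamma)(s)\big|\ge6\eta
\end{equation}
for some $\pi\in\Pi$, $g\in G^{\Sc}$, $\gamma\in G\cap[0,\bar\gamma]$ and $s\in\Sc$. Otherwise it is \emph{mute}. Everyone can compute this classification.

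An audible agent $j$ \emph{broadcasts} a bit using the first tuple that satisfies \eqref{eq:aud}. The agents repeat the following $n_0$ times. They make a trip to $s$, and then play $\tau$ steps of $\pi$ if the bit is $0$, or of $\pi^{[j]}$ if it is $1$. Only $j$ needs to know the bit. Everyone averages the $n_0$ sums $\sum_{t<\tau}\gamma^tg(s_t)$ and decodes by the nearer of the two values in \eqref{eq:aud}.

\paragraph{Estimated regrets.}
Let $\pi^\circ$ be $\pi$ with every mute agent playing action $1$. Put
\[
g^i_\pi(s)=\tilde r^i(s,\pi(s)),\qquad \widetilde V^i_\pi=\widehat U(\pi^\circ,g^i_\pi,\tilde\gamma^i).
\]
Define $\tilde e^i(\pi)$ like $e^i(\pi)$, with $\widetilde V^i$ in place of $V^i$.

\paragraph{Signaling through rewards.}
Each agent starts \emph{active} and later \emph{settles} on a policy. A \emph{tour} makes a trip to each state in turn and plays one probing step there. In probing steps, a settled agent follows its policy. An active agent $i$ plays one action $b^i$ in all probing steps of the tour. It records its $S$ rounded rewards as a vector $O^i(b)$. Given the settled policies, $O^i$ is a deterministic function of $b\in\Ac$ that ignores the settled coordinates.

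For active $j\ne i$, there is a \emph{reward edge} $j\to i$ if $O^i(b)\ne O^i(b^{[j]})$ for some $b$. The first such $b$ is the \emph{address} of the edge. Without such an edge, $O^i$ does not depend on $b^j$. The \emph{influence graph} on the active agents consists of the reward edges, together with edges from every active audible agent to all the others. A \emph{source} is a strongly connected component that no edge enters.

The \emph{card} of agent $i$ lists $i$ and its incoming reward edges with their addresses. Its \emph{table} lists its card, $A_i$, $\tilde\gamma^i$, and $O^i$ as a function of the coordinates on which it depends.

\medskip
\noindent\textbf{Algorithm 1.} Explore as above. Then run $N$ rounds of the following steps.
\begin{enumerate}
\item \emph{Survey.} Make one tour for each $b\in\Ac$. Each active agent forms its card and table, and discards those of earlier rounds.
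\item \emph{Spread cards.} Make $N$ passes. In a pass, each $j\in[N]$ has a slot in which to send all the cards it holds. For each bit there is one tour for every $b\in\Ac$. In it the active agents play $b$, except that $j$ plays $1$ if the bit is $1$. An agent with a reward edge from $j$ reads the bit in the tour given by the address.
\item \emph{Spread tables.} The members of each source rank themselves by index. Make $N$ passes, each with a slot for every ordered pair of ranks in $[N]$. If the corresponding members $j,i$ of a source have a reward edge $j\to i$, then $j$ sends $i$ all the tables it holds, using one tour per bit. In that tour the members play the address, except that $j$ plays $1$ if the bit is $1$. All other active agents play $1$ and read nothing.
\item \emph{Settle.} The members of each source $C$ settle on the first $\pi^C\in\prod_{i\in C}\Pi^i$ for which $\tilde e^i\le\zeta/2$ for all $i\in C$, given the policies settled earlier.
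\end{enumerate}
In round $1$ only, each pass of Steps 2 and 3 ends with every audible agent broadcasting the cards or tables it holds. After round $N$, all agents play their settled policies forever.

\medskip
Messages are padded to a fixed length, and slots are run even when unused, so the schedule is public. Whenever an instruction is undefined, the agent uses action $1$. Lemma~\ref{lem:round} shows that, with high probability, every agent has the information its instructions require.

\begin{theorem}\label{thm:upper}
Consider a weakly acyclic stochastic game that satisfies Assumption~\ref{as:diam}, and let all agents follow Algorithm~1. There is an absolute constant $c_0$ such that, with probability at least $1-\delta$, the agents play one fixed deterministic equilibrium at all times after
\[
T_0=c_0\,N^5\iota^3\,\frac{S^2J\,(D+h)\,h^2}{\zeta^2}.
\]
\end{theorem}

Since $N\le2\iota$, the factor $N^5\iota^3$ is polylogarithmic. The notation $\widetilde O$ and $\widetilde\Theta$ hides powers of $\iota$. The theorem rests on the following guarantee for the exploration stage.

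\begin{proposition}\label{prop:explore}
Under Assumption~\ref{as:diam}, with probability at least $1-\delta/2$, the kernel $\widehat P$ has both of the following properties.
\begin{enumerate}
\item[(i)] $\|\widehat U(\pi,g,\gamma)-U(\pi,g,\gamma)\|_\infty\le\eta$ for all $\pi\in\Pi$, $g\in[0,1]^{\Sc}$ and $\gamma\in[0,\bar\gamma]$.
\item[(ii)] An attempt, from any state to any other, succeeds with probability at least $1/4$.
\end{enumerate}
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:upper}.}

We start with a standard martingale bound.

\begin{lemma}\label{lem:mart}
Let $Z_k\in[0,1]$ be adapted, with conditional means $\mu_k$ given the past. With probability at least $1-\delta/4$,
\[
\sum_{k\le n}\mu_k\le2\sum_{k\le n}Z_k+2\log(4/\delta)\qquad\text{for all }n.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:mart}]
Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\sum_{k\le n}(\mu_k/2-Z_k)$ is a nonnegative supermartingale starting at $1$. Apply the maximal inequality.
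\end{proof}

For the rest of this subsection, condition on an exploration history for which (i) and (ii) hold. Later transitions still follow $P$, and every trip ends almost surely.

\begin{lemma}\label{lem:test}
For all $i$ and $\pi\in\Pi$, we have $\tilde e^i(\pi)\le\zeta/2$ if and only if $e^i(\pi)=0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Rounding the rewards changes a value by at most $\eta$. Rounding the discount factor changes it by at most $h^2(\gamma^i-\tilde\gamma^i)\le\eta$. Thus $V^i_\pi$ is within $2\eta$ of $U(\pi,g^i_\pi,\tilde\gamma^i)$.

Hold $g^i_\pi$ and $\tilde\gamma^i$ fixed, and switch the mute agents to action $1$ one at a time. By (i) and the failure of \eqref{eq:aud}, each switch changes $U$ by at most $8\eta$. One more use of (i) gives
\[
\|\widetilde V^i_\pi-V^i_\pi\|_\infty\le(8N+3)\eta\le\zeta/8.
\]
Hence $|\tilde e^i-e^i|\le\zeta/4$, and Lemma~\ref{lem:closed}(a) applies.
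\end{proof}

\begin{lemma}\label{lem:bit}
Each broadcast bit is decoded wrongly with probability at most $2e^{-2c_1\iota}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:bit}]
By the strong Markov property, the $n_0$ sums are independent and identically distributed given the past. They lie in $[0,h]$. Truncation costs at most $h\bar\gamma^\tau\le\eta$, so by (i) their mean is within $2\eta$ of the correct value in \eqref{eq:aud}. An error therefore requires the average to deviate from its mean by at least $\eta$. Apply Hoeffding's inequality.
\end{proof}

\begin{lemma}\label{lem:round}
Suppose that all broadcasts are decoded correctly. Then every round is well defined, and the settled policies form a closed partial policy after it. Each round that starts with an active agent settles at least one.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
We use induction on the rounds. We also show that, after round $1$, the audible agents are settled and their policies are known to all. Let $\pi^F$ be the closed partial policy at the start of a round. Initially $F=\emptyset$.

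Let $b$ be the address of a reward edge $j\to i$. In Step 2, agent $i$ sees $O^i(b)$ or $O^i(b^{[j]})$ according to the bit, and it knows both vectors from the survey. Each pass therefore moves cards correctly along every edge of the influence graph. After Step 2, agent $i$ knows all edges into itself and its ancestors. It belongs to a source exactly when it can reach each of its ancestors. Any such path consists of ancestors, so $i$ can decide this and identify its source.

For $i$ in a source $C$, the function $O^i$ depends only on coordinates in $C$. All members of $C$ know the addresses of the edges into $i$. So Step 3 is error free, whatever the other active agents play. After $N-1$ passes, every member holds all the tables of $C$.

If audible agents exist, then in round $1$ there is a unique source and it contains them all. In pass $N$ they broadcast all its tables, so every agent can reproduce its decision in Step 4. In every round, the active agents outside a source $C$ are thus mute and have no reward edge into $C$. It follows that for $i\in C$ the number $\tilde e^i(\pi^F,\pi^C,\sigma)$ does not depend on their policies $\sigma$. Every member can compute it. Indeed, $\pi^\circ$ involves only audible agents, and $g^i_\pi(s)$ is coordinate $s$ of $O^i(\pi(s))$.

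By Lemma~\ref{lem:closed}(b), some equilibrium extends $\pi^F$. By Lemma~\ref{lem:test}, its restriction to $C$ passes the test in Step 4. Hence the members find a policy $\pi^C$, and they all find the same one. By Lemma~\ref{lem:test} again, $e^i(\pi^F,\pi^C,\sigma)=0$ for all $i\in C$ and all $\sigma$. The enlarged partial policy is therefore closed, even when several sources settle together. Finally, every nonempty finite directed graph has a source.
\end{proof}

If no broadcast fails, all agents are settled after $N$ rounds, and a closed policy for all agents is an equilibrium. It remains to count steps.

A list of cards has $O(N^2\iota)$ bits, and a list of tables has $O(NSJ\iota)$ bits. The rounds thus use $O(N^5\iota SJ)$ tours, each with $S$ trips. They also use $O(N^3\iota SJ)$ broadcast bits, each with $n_0=O(N^2\iota h^2/\zeta^2)$ trips. By Lemma~\ref{lem:bit}, for large $c_1$ all broadcasts are correct with probability at least $1-\delta/4$. The total number of trips is at most
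\[
q=O(N^5\iota^2S^2Jh^2/\zeta^2).
\]

Apply Lemma~\ref{lem:mart} to the success indicators of the attempts. By (ii), with probability at least $1-\delta/4$ there are at most $8q+8\log(4/\delta)$ attempts. Each lasts at most $2D$ steps, and each trip is followed by at most $\tau=O(h\iota)$ steps. Exploration takes $2WK=O(N^2\iota^2S^2J(D+h)h^2/\zeta^2)$ steps. The total is at most $T_0$, and the failure probabilities add up to $\delta$. \qed

\subsection{Proof of Proposition~\ref{prop:explore}.}

For distributions $p,p'$ put $\mathrm{Hel}(p',p)=\|\sqrt{p'}-\sqrt p\|_2$. Recall that $\mathrm{Hel}(p',p)^2\le\KL(p'\|p)$. The first lemma shows that planning in the empirical model loses only a constant factor, however little data there is.

\begin{lemma}\label{lem:compare}
Let $w:\Sc\times\Ac\to[0,1]$. Let $P'$ be a kernel with $\KL(P'(\cdot|x)\|P(\cdot|x))\le w(x)/4$ whenever $w(x)<1$. For any initial state, control and horizon $n$, the variable $Y=\min\{1,\sum_{t<n}w(x_t)\}$ satisfies
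\[
\tfrac14\E_{P'}Y\le\E_PY\le\tfrac94\E_{P'}Y.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Let $\theta$ be the first $t<n$ with $\sum_{t'\le t}w(x_{t'})\ge1$, and let $\theta=n$ if there is none. Then $Y$ is a function of the stopped path $(s_0,\dots,s_\theta)$. Moreover $w(x_t)<1$ for $t<\theta$, and $\sum_{t<\theta}w(x_t)\le Y$. Let $p',p$ be the laws of the stopped path. The chain rule gives $\KL(p'\|p)\le\E_{P'}Y/4$. Since $0\le Y\le1$, the triangle inequality in $\ell_2$ gives
\[
\big|\sqrt{\E_{P'}Y}-\sqrt{\E_PY}\big|\le\mathrm{Hel}(p',p)\le\tfrac12\sqrt{\E_{P'}Y}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:eval}
Fix $\pi,g,\gamma$ and a state $s_0$. Put $\mu(s)=\sum_t\gamma^tP_\pi^t(s_0,s)$ and $\chi(s)=\mathrm{Hel}(\widehat P_\pi(s,\cdot),P_\pi(s,\cdot))$. If $\sum_s\mu(s)\chi(s)^2\le\xi^2$ with $0\le\xi\le1/8$, then $|\widehat U(\pi,g,\gamma)(s_0)-U(\pi,g,\gamma)(s_0)|\le5h\xi$.
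\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:eval}]
Drop the subscript $\pi$, and let $f=\widehat U(\pi,g,\gamma)\in[0,h]^{\Sc}$. Since $f-U=\gamma(I-\gamma P)^{-1}(\widehat P-P)f$, the error is at most
\[
E=\gamma\sum_s\mu(s)\,|(\widehat P-P)f(s)|.
\]
Let $\mathrm{Var}=P(f^2)-(Pf)^2$. Write $\hat p-p=2\sqrt p(\sqrt{\hat p}-\sqrt p)+(\sqrt{\hat p}-\sqrt p)^2$ and center $f$ at $Pf(s)$. Cauchy--Schwarz then gives
\[
|(\widehat P-P)f|\le2\chi\sqrt{\mathrm{Var}}+h\chi^2 .
\]
Next, $f-\gamma Pf=g+\gamma(\widehat P-P)f$, so
\[
\gamma\mathrm{Var}\le\big[\gamma P(f^2)-f^2\big]+\big[f^2-(\gamma Pf)^2\big]
\le\big[\gamma P(f^2)-f^2\big]+2h\big(1+\gamma|(\widehat P-P)f|\big).
\]
Summed against $\mu$, the first bracket equals $-f(s_0)^2$. The total mass of $\mu$ is at most $h$, so $\gamma\sum_s\mu(s)\mathrm{Var}(s)\le2h(h+E)$. By Cauchy--Schwarz again,
\[
E\le2\xi\sqrt{2h(h+E)}+h\xi^2.
\]
If $E>h$, this gives $E\le(4\xi+\xi^2)E<E$, which is impossible. Hence $E\le h$, and then $E\le4h\xi+h\xi^2\le5h\xi$.
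\end{proof}

We now prove the proposition. The empirical law $\hat p$ of $n$ independent samples from a law $p$ on $S$ points satisfies
\[
\Pr[\KL(\hat p\|p)>z]\le(n+1)^Se^{-nz}
\]
\cite[Theorem~11.2.1]{ct}. Generate the successive transitions from each pair $x$ in advance, and take a union bound over $x$ and $n\le2WK$. With probability at least $1-\delta/4$, the pair $(w_k,\widehat P_k)$ satisfies the hypothesis of Lemma~\ref{lem:compare} for every $k\le K+1$. We work on the intersection of this event with the event of Lemma~\ref{lem:mart} for $Z_k=Y_k$.

Let $u_k$ be the maximum of $\E_P\min\{1,\sum_{t<W}w_k(x_t)\}$ over initial states and controls, with $w_k$ held fixed. It is nonincreasing in $k$. By Markov's inequality, the maximizing initial state can be reached from anywhere within $W$ steps with probability at least $1/2$. So some control in phase $k$ has $\E_PY_k\ge u_k/2$. Using Lemma~\ref{lem:compare} twice, the chosen control has $\E_PY_k\ge u_k/18$.

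On the other hand, $w_k\le2\Lambda/(n_k+1)$, and $\min\{1,z\}\le2\log(1+z)$ for $z\ge0$. Therefore
\[
Y_k\le2\Lambda\sum_x\min\Big\{1,\frac{n_{k+1}(x)-n_k(x)}{n_k(x)+1}\Big\}
\le4\Lambda\sum_x\log\frac{n_{k+1}(x)+1}{n_k(x)+1}.
\]
The right side telescopes over $k$. With $u=u_{K+1}$, Lemma~\ref{lem:mart} gives
\[
Ku/18\le8\Lambda SJ\log(2WK+1)+2\log(4/\delta).
\]
Since $\log(2WK+1)=O(\iota+\log c_1)$, a large enough $c_1$ yields
\begin{equation}\label{eq:u}
u\le\frac{\eta^2}{25h^2(1+h/W)}\le\frac1{64}.
\end{equation}
Put $w=w_{K+1}$. A control may begin with any pair $x$, so $w(x)\le u<1$. Hence $\KL(\widehat P(\cdot|x)\|P(\cdot|x))\le w(x)/4$ for every $x$.

We next remove the truncation. Let $v$ be the maximum of $\E_P\sum_{t<W}w(x_t)$ over initial states and controls. Split this sum at the time $\theta$ from the proof of Lemma~\ref{lem:compare}. The part before $\theta$ has mean at most $u$. The event $\theta<W$ has probability at most $u$, and on it the rest has conditional mean at most $v$. So $v\le u+uv$, and $v\le2u$. Under $\widehat P$ the truncated maximum is at most $4u$ by Lemma~\ref{lem:compare}. The same argument bounds the untruncated maximum under $\widehat P$ by $8u$.

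By the chain rule, the law of $W$ steps of any control under $\widehat P$ has relative entropy at most $2u$ from its law under $P$. By Pinsker's inequality, the two laws are within $\sqrt u\le1/8$ in total variation. An attempt therefore succeeds with probability at least $1/2-2/8$. This proves (ii).

For (i), cut time into blocks of $W$ steps and use $\bar\gamma^W\le(1+W/h)^{-1}$. In the notation of Lemma~\ref{lem:eval}, \eqref{eq:u} gives
\[
\sum_s\mu(s)\chi(s)^2\le\frac{v/4}{1-\bar\gamma^W}\le\frac u2\Big(1+\frac hW\Big)\le\Big(\frac{\eta}{5h}\Big)^2 .
\]
That lemma completes the proof. \qed

\section{Optimality and anonymous agents.}\label{sec:opt}

The next theorem shows that Theorem~\ref{thm:upper} is essentially unimprovable, even when decentralization is dropped.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,S_0>0$ with the following property. Let $N\ge3$, $S\ge S_0$, $\min_iA_i\le S$, $\min\{D,h\}\ge2\log_2S$ and $0<\zeta\le c/S^2$. Then there is a family of weakly acyclic games with at most $S$ states, action sets $[A_i]$, discount factor $1-1/h$, $\bar\zeta\ge\zeta$ and $L\le N+2$, all with the same reward functions and all satisfying Assumption~\ref{as:diam}, for which the following holds.

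Suppose that an algorithm chooses all actions for $T$ steps and then outputs a deterministic equilibrium with probability at least $1/2$ in each game of the family. Then
\[
T\ge\frac{c}{\log^3S}\cdot\frac{S^2J\,(D+h)\,h^2}{\zeta^2}.
\]
The games also satisfy the reachability assumption of \cite{gao} with $H/\kappa=D$, and its aperiodicity assumption.
\end{theorem}

In these games, an equilibrium must point to the one transition vector, among about $SJ$, that is correlated with a word of a fixed linear code. Any small set of coordinates of a random codeword is uniformly distributed. As a result, testing a single transition vector takes a number of samples nearly proportional to $S$.

\begin{corollary}
In the range of Theorem~\ref{thm:lower}, and for fixed $\delta\le1/2$, the minimax number of steps needed to learn a deterministic equilibrium of a weakly acyclic game is $\widetilde\Theta(S^2J(D+h)h^2/\zeta^2)$. This holds for both centralized and fully decentralized algorithms.
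\end{corollary}

The agents of \cite{gao} do not use indices. We can dispense with them as well.

\begin{theorem}\label{thm:anon}
Suppose that each agent knows only its own actions and discount factor, together with $\Sc,N,A,D,h,\zeta,\delta$. There is a single privately randomized program which, when run by every agent, satisfies Theorem~\ref{thm:upper} with $J$ replaced by $A^N$ and $T_0$ multiplied by $O(N^2/\delta)$.
\end{theorem}

\section{Conclusions.}\label{sec:con}

Exact equilibria of weakly acyclic stochastic games can be learned from local observations in a number of steps that is polynomial in $S$, $J$, $D$, $h$ and $1/\zeta$. For small separations, the rate is the best possible even for a central learner. The agents never walk along a best reply path. Weak acyclicity serves only to guarantee that a group which hears nobody else can commit without leaving the others with no equilibrium.

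Several questions remain. The lower bound does not cover two agents or separations above $c/S^2$. The reward channel relies on deterministic rewards, as in the model of \cite{gao}. Our guarantee is also a worst-case one. On games with many agents, few states, short best reply paths and fast mixing, the bound of \cite{gao} in terms of stationary probabilities and mixing times can be smaller. It would be useful to have one algorithm that adapts to both situations.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Number the agents so that $A_1\le S$. Let $R=2^d$ be the largest power of two with $6R\le S$. Put
\begin{gather*}
m=\lfloor R/(2d)\rfloor,\qquad \ell=\lfloor\log_2m\rfloor,\qquad p=\lfloor\log_2A_1\rfloor,\qquad \kappa=(d+4)/D,\\
\gamma=1-\frac1h,\qquad \lambda=\frac{\gamma^{d+2}h}{2R(1+\gamma)},\qquad \varepsilon=\frac{10\zeta}{\lambda m}.
\end{gather*}
For large $S_0$ we have $m+m\ell+p\le R$ and $\kappa\le1$. Since $d+2\le h$, we have $\gamma^{d+2}\ge1/4$, and so $\lambda\ge h/(16R)$. For $c\le1/90$ it follows that
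\begin{equation}\label{eq:par}
\lambda\ge30\zeta hS,\qquad \varepsilon\le\min\{1/2,\ 640\,d\zeta/h\}.
\end{equation}

We first choose a code by the usual Gilbert--Varshamov argument. Write $|y|$ for Hamming weight. Inner products are taken over the reals.

\begin{lemma}\label{lem:code}
There is an absolute $\beta>0$ such that, for large $m$, some linear code $X\subseteq\{0,1\}^m$ with $|X|\ge40$ has the following properties.
\begin{enumerate}
\item[(a)] Every nonzero word has weight in $[0.45m,0.55m]$.
\item[(b)] Any set of at most $\beta m$ coordinates of a uniform word is uniformly distributed.
\item[(c)] Call $u\in\{\pm1\}^m$ \emph{plain} if $u\cdot y\le0.1m$ for all $y\in X$. At least $39/40$ of all $u$ are plain.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Let $X$ be the column space of a uniformly random $m\times k$ matrix over $\mathbb F_2$, with $k=\lfloor m/200\rfloor$. By Hoeffding's inequality, the probability that some nonzero combination of columns has weight outside the interval in (a) is at most $2^{k+1}e^{-m/200}$. Choose $\beta<1/2$ with binary entropy $1/400$. The probability that some nonempty set of at most $\beta m$ rows sums to zero is at most $2^{m/400-k}$. Both bounds tend to zero, which gives (a), (b) and $|X|=2^k$. By Hoeffding's inequality again, the fraction of vectors that are not plain is at most $2^ke^{-m/200}$.
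\end{proof}

For nonzero $y^*\in X$, put $u^*=2y^*-\mathbf1$. Then $u^*\cdot y=|y^*|-|y^*\oplus y|$, so
\begin{equation}\label{eq:corr}
u^*\cdot y^*\ge0.45m,\qquad u^*\cdot y\le0.1m\quad\text{for }y\in X\setminus\{y^*\}.
\end{equation}

\paragraph{States.}
There are $6R-1$ states, in three groups:
\begin{itemize}
\item a \emph{hub}, where play starts;
\item a binary \emph{test tree} of depth $d+1$, whose top is called the \emph{root}, with $R$ left leaves and $R$ right leaves;
\item a binary \emph{access tree} of depth $d$, whose $R$ leaves are called \emph{registers}.
\end{itemize}
A vector $y\in\{0,1\}^R$ indexed by the registers has a data part $y^{\rm d}\in\{0,1\}^m$, slack bits $y_{k,t}$ for $k\in[m]$ and $t\in[\ell]$, and an index part $y^{\rm x}\in\{0,1\}^p$. Any remaining registers have no special role. Let $\mathsf M$ be an $m\times m$ parity-check matrix for $X$, and define the integers
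\[
\phi_k(y)=\sum_{j=1}^m\mathsf M_{kj}y^{\rm d}_j-\sum_{t=1}^\ell2^ty_{k,t},\qquad k\in[m].
\]
The slack bits can be chosen to make all $\phi_k$ vanish if and only if $y^{\rm d}\in X$.

\paragraph{Transitions and the reward of agent 1.}
Agent $1$ receives $1$ minus a cost, which is zero unless stated. The \emph{direction} of an agent is left if it plays action $1$, and right otherwise.
\begin{itemize}
\item At the hub, $a^1=1$ keeps the state there. Any other $a^1$ costs $1$, and the state then leaves with probability $\kappa$. It moves to the root if agent $2$ points left, and to the top of the access tree otherwise.
\item At the root, $a^1=1$ (\emph{accept}) costs $3\zeta$ and leads to the left child. Any other $a^1$ (\emph{reject}) leads to the right child.
\item At every other state, $a^3=A_3$ (\emph{reset}) leads to the hub at no cost. This overrides the rules below.
\item At internal nodes of the right subtree, the direction of agent $1$ selects the child. In the left subtree and the access tree, the direction of agent $2$ does.
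\item At a register, $a^2=1$ costs $1$ and keeps the state there. Any other $a^2$ leads to the hub.
\item A leaf of the test tree is kept with probability $\gamma$. Otherwise a \emph{draw} occurs. A register $j$ is chosen uniformly, and a coin sends the state to $j$ with probability $(1+\alpha_j)/2$ and to the hub otherwise.
\end{itemize}

It remains to specify the vectors $\alpha$. Each right leaf has a fixed $\alpha$ representing one of the $2m$ linear forms $\alpha\cdot y=\pm\phi_k(y)/m$, and every such form occurs.

For the left leaves, fix a surjection $\sigma:\Ac^1\to\{0,1\}^p$. A \emph{row} $\omega$ consists of a left leaf, a value of $\sigma$, and a joint action $a^{-1}$ with $a^3\ne A_3$. The set $\Omega$ of rows has size at least $RJ/4$. Each row has a hidden vector $u^\omega\in\{\pm1\}^m$. When the row is played, $\alpha$ equals $-\varepsilon u^\omega$ on the data registers, $30\zeta h\,2^{t-1}(1-2\sigma_t)/\lambda$ on index register $t$, and $0$ elsewhere. The cost of the step is
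\[
\frac{\gamma}{2R\lambda}\cdot30\zeta h\sum_{t=1}^p2^{t-1}\sigma_t .
\]
By \eqref{eq:par}, all costs lie in $[0,1]$ and all $\alpha_j$ lie in $[-1,1]$.

\paragraph{The other rewards.}
Away from the root, every agent $i\ge2$ receives $1$, except that agent $3$ receives $0$ when it plays $A_3$. At the root, all of them receive $1$ if agent $1$ accepts. If agent $1$ rejects, then agent $2$ receives $1$ for matching the direction of agent $3$, agent $3$ receives $1$ for differing from agent $2$, and each $i\ge4$ receives $1$ for matching agent $2$. Otherwise they receive $0$.

\paragraph{The family.}
In a game of the family, one row $\omega^*$ has $u^{\omega^*}=2y^*-\mathbf1$ for some nonzero $y^*\in X$, and all other hidden vectors are plain.

From any state, two steps with $a^1=1$ and $a^3=A_3$ lead to the hub. The agents can wait there, leave with probability $\kappa$, and reach any other state in at most $d+1$ further steps. This gives the reachability assumption of \cite{gao} with $H=d+4=\kappa D$, and hence Assumption~\ref{as:diam}. The loop at the hub gives aperiodicity under every policy of full support.

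\begin{lemma}\label{lem:family}
Every game of the family has $\bar\zeta\ge\zeta$ and is weakly acyclic with $L\le N+2$. There is a map $\omega(\cdot):\Pi\to\Omega$, common to the family, such that $\omega(\pi)=\omega^*$ for every deterministic equilibrium $\pi$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:family}]
Against deterministic opponents, each agent $i\ge2$ can earn $1$ at every state. Its optimal value is therefore constant, and its Q-values at a state differ by $0$ or $1$. Its best replies are the policies that earn $1$ everywhere.

Now fix $\pi^{-1}$ and consider the optimal discounted cost of agent $1$. It is $0$ at the hub. It is $hy_j$ at register $j$, where $y_j=1$ if agent $2$ plays $1$ there and agent $3$ does not reset, and $y_j=0$ otherwise. For a state at depth $t$ of the test tree, call $\gamma^t$ times its discounted cost its \emph{scaled cost}. A state with a reset has scaled cost $0$. Solving the one-state Bellman equation, a right leaf without a reset has scaled cost $\lambda(|y|+\alpha\cdot y)$. At a left leaf without a reset, always playing row $\omega$ has scaled cost
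\begin{equation}\label{eq:leaf}
\lambda|y|-\frac{10\zeta}{m}\,u^\omega\cdot y^{\rm d}+30\zeta h\sum_{t=1}^p2^{t-1}(\sigma_t\oplus y^{\rm x}_t).
\end{equation}

We check the separation wherever the action of agent $1$ matters.

At the hub, nonzero differences are at least $1$. In the right subtree, all scaled costs are integer multiples of $\lambda/m\ge30\zeta$, so nonzero differences are at least $30\zeta$. At a left leaf, actions with the same $\sigma$ are tied. Distinct values of $\sigma$ give values of \eqref{eq:leaf} that differ by at least $30\zeta h-20\zeta\ge10\zeta h$. The corresponding Q-values differ by $(1-\gamma^2)\gamma^{-d-1}\ge1/h$ times as much, hence by at least $10\zeta$. The optimal choice is $\sigma=y^{\rm x}$.

For the root, let $\Delta$ be the cost of accepting minus the cost of rejecting. The directions of agent $2$ select a path to a left leaf. If this path meets a reset, accepting costs $3\zeta$ and rejecting costs a multiple of $\lambda/m$. Then $|\Delta|\ge3\zeta$, and we define $\omega(\pi)$ to be an arbitrary fixed row.

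Otherwise let $\omega(\pi)$ be the row given by that leaf, by $\sigma=y^{\rm x}$, and by the actions of $\pi^{-1}$ there. If the right subtree contains a reset, rejecting costs $0$, and $\Delta\ge3\zeta$. If it contains none, then
\[
\Delta=3\zeta-\frac{10\zeta}{m}\,u^{\omega(\pi)}\cdot y^{\rm d}+\frac\lambda m\max_k|\phi_k(y)|.
\]
When some $\phi_k(y)\ne0$, this is at least $23\zeta$. When all $\phi_k(y)$ vanish, $y^{\rm d}\in X$. By \eqref{eq:corr} and plainness, we then have $\Delta\le-1.5\zeta$ if $(\omega(\pi),y^{\rm d})=(\omega^*,y^*)$, and $\Delta\ge2\zeta$ otherwise. Hence $\bar\zeta\ge\zeta$.

In a deterministic equilibrium, agent $3$ never resets. Agent $1$ accepts, since otherwise agent $2$ or agent $3$ earns $0$ at the root. So $\Delta\le0$, which forces $\omega(\pi)=\omega^*$.

For weak acyclicity, fix \emph{target} actions for the agents $i\ge2$ away from the root. Choose them so that agent $3$ never plays $A_3$, $\omega(\pi)=\omega^*$, $y^{\rm d}=y^*$, and all $\phi_k(y)$ vanish. From any joint policy, let agent $3$ and then agent $1$ move to a best reply, skipping an agent who already plays one. If agent $1$ now accepts, we are at an equilibrium.

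If not, let each agent $i\ge2$ move once, reversing its direction at the root and adopting its target elsewhere. First move the agents $i\ge4$ who differ from agent $2$. Then move whichever of agents $2$ and $3$ earns $0$ at the root, then the other one, and then the remaining agents. Each move is a strict best reply. Now $\Delta<0$, so a strict best reply of agent $1$ accepts and yields an equilibrium. At most $N+2$ moves were made.
\end{proof}

The \emph{tape} of a row is the sequence of registers and coins for its successive draws.

\begin{lemma}\label{lem:tv}
Let $n=\lfloor\beta^2R/(800\varepsilon^2)\rfloor$. Consider the first $n$ entries of the tape of a row. Their law when $u$ is a uniform plain vector, and their law when $u=2y-\mathbf1$ for a uniform nonzero $y\in X$, are within $1/10$ in total variation.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:tv}]
At a cost of $1/40$ each, replace the two priors by the uniform laws on $\{\pm1\}^m$ and on $\{2y-\mathbf1:y\in X\}$. Condition on the registers chosen, and let $n_j$ be the number of times data register $j$ is chosen. The coins at other registers do not depend on $u$.

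The coins at $j$ have one of two laws $q_j^\pm$, according to $u_j$. Their relative entropy is $n_j\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le4n_j\varepsilon^2$. By Pinsker's inequality, their total variation distance is $t_j\le\varepsilon\sqrt{2n_j}$. Write
\[
q_j^\pm=(1-t_j)\,q_j^0+t_j\,\bar q_j^\pm
\]
for probability laws $q_j^0$ and $\bar q_j^\pm$. The coins can thus be generated from the restriction of $u$ to a random set $I$. This set is independent of $u$ and contains each $j$ with probability $t_j$.

Averaging over the registers, Jensen's inequality gives $\E|I|\le m\varepsilon\sqrt{2n/R}\le\beta m/20$. So $|I|\le\beta m$ with probability at least $19/20$. In that case the restriction of $u$ to $I$ is uniform under both priors, by Lemma~\ref{lem:code}(b).
\end{proof}

To finish, run the algorithm for $T$ steps in a \emph{null} game, whose hidden vectors are independent uniform plain vectors. A step produces a draw with probability at most $1/h$. Each draw also needs its own earlier exit from the hub, and a step produces an exit with probability at most $\kappa$. The expected number of draws is therefore at most $T\min\{1/h,\kappa\}$. Suppose that this is at most $n|\Omega|/10$.

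Choose $\omega^*$ uniformly, independently of the null run. Replace its hidden vector by $2y^*-\mathbf1$ for a uniform nonzero $y^*\in X$. This gives a random game of the family. Couple the two runs so that they share all randomness other than the tape of $\omega^*$. By Lemma~\ref{lem:tv}, the first $n$ entries of that tape can be made to agree with probability at least $9/10$.

By Markov's inequality, the null run makes more than $n$ draws at $\omega^*$ with probability at most $1/10$. So the two runs give the same output with probability at least $4/5$. The null output $\pi$ has $\omega(\pi)=\omega^*$ with probability $1/|\Omega|$. By Lemma~\ref{lem:family}, the algorithm succeeds on the random game with probability at most $1/5+1/|\Omega|<1/2$, a contradiction. Hence
\[
T>\frac{n|\Omega|}{10}\max\Big\{h,\frac{D}{d+4}\Big\}.
\]
By \eqref{eq:par}, $n$ is at least an absolute constant times $Rh^2/(d^2\zeta^2)$. Since $|\Omega|\ge RJ/4$ and $R>S/12$, the theorem follows. \qed

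\section{Proof of Theorem~\ref{thm:anon}}\label{app:anon}

Each agent draws a private label uniformly from $[M]$, where $M=\lceil N^2/\delta\rceil$. The labels are distinct with probability at least $1-\delta/2$, and we condition on distinct labels. A vector $b\in[A]^M$ instructs agent $i$, with label $l$, to play $\min\{b_l,A_i\}$.

Fix a set $\mathcal B\subseteq[A]^M$ in which every pattern occurs on every set of $N$ coordinates. Such covering families are classical \cite{ks}. One of size at most $\lceil NA^N\log(MA)\rceil$ exists, because that many random vectors miss some pattern with probability at most
\[
(MA)^N(1-A^{-N})^{\lceil NA^N\log(MA)\rceil}<1.
\]
Let $\mathcal B^+$ consist of all $b$ and $b^{[l]}$ with $b\in\mathcal B$ and $l\in[M]$. The vectors in $\mathcal B$ induce every joint action. Any set containing $\mathcal B$ is therefore the action set of a controlled Markov chain that satisfies Assumption~\ref{as:diam}. The proof of Proposition~\ref{prop:explore} does not use the product structure of $\Ac$, so it applies to such a set, with its size in place of $J$.

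Run Algorithm~1 with $\delta/4$ in place of $\delta$, with labels in place of indices, and with three changes.
\begin{enumerate}
\item Explore with the action set $\mathcal B^+$. Call a label audible if \eqref{eq:aud} holds for some $\pi:\Sc\to\mathcal B$. Use this model for trips and broadcasts. For an unused label the two true values coincide, so by (i) it is not audible. Every joint policy is induced by a map $\Sc\to\mathcal B$. Switching a mute agent to action $1$ thus still changes $U$ by at most $8\eta$ for grid values of $g$ and $\gamma$.
\item Explore a second time, with $\mathcal B$ together with the at most $A^N$ vectors that equal $1$ outside the audible labels. Use this second model to compute $\widehat U(\pi^\circ,\cdot,\cdot)$. The proof of Lemma~\ref{lem:test} then applies without change.
\item Let the survey range over $\mathcal B^+$. By the covering property, it reveals every incoming reward edge, an address for it in $\mathcal B$, and the whole table. In Step 2, give each of the $M$ labels a slot, and let the tours range over $\mathcal B$. An address is sent as a position in $\mathcal B$.
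\end{enumerate}

Step 3 is scheduled by ranks within sources, so it needs no change. The tables supply the action counts needed in Step 4. Lemmas~\ref{lem:bit} and~\ref{lem:round} hold as before, and the total failure probability is at most $\delta$.

We have $|\mathcal B|=O(N\iota A^N)$ and $|\mathcal B^+|=O(N^3\iota A^N/\delta)$. Lists of cards still have $O(N^2\iota)$ bits. The two explorations take
\[
O\big(\delta^{-1}N^5\iota^3S^2A^N(D+h)h^2/\zeta^2\big)
\]
steps. Steps 1 and 2 take $O(\delta^{-1}N^7\iota^2A^N)$ tours over all rounds. The other counts are those of Theorem~\ref{thm:upper} with $J=A^N$. The total is $O(N^2T_0/\delta)$. \qed

\end{document}
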